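# Self-Consistent Minimum-MSE Data-Driven Prediction: Asymptotic Error Distribution and a Sharp Condition on the Past Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum mean-squared error (MSE) data-driven predictor and its confidence region are built from a free-response matrix $\Gamma$, which is not unique. Their derivation treats the vector that combines the data columns as independent of the noise in those columns. This paper asks for which $\Gamma$ the resulting error distribution is nevertheless correct for long data records. The setting is a stable multivariable system with infinite impulse response, a stationary Gaussian input, and white Gaussian output noise. When the two weights of the predictor are nondegenerate, the distribution is correct if and only if $\Gamma$ applies one stable scalar recursion to every output and every prediction step. Page matrices admit no such $\Gamma$. Hankel matrices admit one for all systems of order $n_x$ if and only if the past horizon is at least $n_x$ times the prediction horizon. For a given system, the shortest past horizon is found up to an absolute constant. With Hankel data and a sufficiently long past horizon, feeding the predictor's free response back into its weight finds such a $\Gamma$ without a model and gives an asymptotically exact confidence region.

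## I. Introduction

The fundamental lemma [1] allows the response of a linear system to be predicted by combining recorded trajectories with a coefficient vector $g$. For noisy records, Yin, Iannelli, and Smith [2] derived a Gaussian error distribution for such predictors, an ellipsoidal confidence region, and the $g$ that minimizes the corresponding MSE. All three depend on a matrix $\Gamma$ that maps the past of a free response to its future. The distribution has since been used for constraint tightening [3], and the underlying covariance for Bayesian trajectory estimation [4].

The calculation in [2] holds $g$ fixed, although $g$ is computed from the noisy data. Such dependence is known to bias the subspace predictor [5]. Existing alternatives change the estimator, for example by using instrumental variables [6], or change the statistical model [7]. This leaves a question about the construction of [2] itself. Many matrices $\Gamma$ describe the same system, and each defines a different minimum-MSE predictor. *Does any of these predictors have the error distribution from which it was designed?*

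The closest earlier result concerns one output, one prediction step, and a Hankel matrix. The minimum-MSE weight is then the prefilter of Steiglitz and McBride [8]. Stoica and Söderström [9] showed that, under white output noise, the true system is a locally attracting fixed point of that method. With several steps or outputs, a single weight must serve many residuals with different spectra. To our knowledge, this case has not been analyzed.

In this paper, the question is answered in the long-data limit, for stable systems with infinite impulse response, stationary Gaussian inputs, and white Gaussian output noise. For nondegenerate weights, the design distribution is correct exactly when the predictor's own free response equals $\Gamma$. This forces $\Gamma$ to be a Toeplitz matrix generated by one stable scalar polynomial (Theorem 1). For the possibly singular slack weight of [2], sufficiency still holds, and necessity is proved under a norm condition. In particular, the model-based region of [2] is asymptotically exact for scalar one-step Hankel prediction, whereas its limiting coverage can be arbitrarily small for long prediction horizons (Corollary 1).

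The existence of a suitable $\Gamma$ then becomes a problem on power sums of polynomial zeros. For Hankel data, its solution gives the sharp worst-case condition $L_0\ge n_xL'$ between the past horizon $L_0$ and the prediction horizon $L'$ (Theorem 2). Finally, for Hankel data and large enough $L_0$, a fixed-point iteration finds a suitable $\Gamma$ from data (Theorem 3).

*Notation.* The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and $\|x\|_Q^2=x^\mathsf{T}Qx$. Vertical stacking is written $\mathrm{col}(\cdot)$. The symbol $\int f$, without a differential, is the mean of $f$ over the unit circle. A polynomial is stable if its zeros lie in the open unit disc.

## II. The Self-Consistency Problem

### A. Problem Statement

The data are generated by
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t+w_t,$$
with $n_x$ states, $n_u$ inputs, and $n_y$ outputs. Put $L=L_0+L'$, $n_f=n_yL'$, and
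$$O_p=\mathrm{col}(C,\dots,CA^{L_0-1}),\qquad O_f=\mathrm{col}(CA^{L_0},\dots,CA^{L-1}).$$
The following is assumed throughout.

**Assumption 1.** The realization is minimal, $A$ is Schur stable and not nilpotent, and $O_p$ has full column rank. The recorded input is a zero-mean stationary Gaussian process whose spectral density is rational and positive definite on the unit circle. The noise is i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, independent of the input. The data are recorded in steady state.

The signal matrix $Z=\mathrm{col}(U_p,U_f,Y_p,Y_f)$ has $M$ columns. Column $i$ holds the samples at times $is-L_0,\dots,is+L'-1$. The stride $s=1$ gives a Hankel matrix and $s=L$ a Page matrix. Statistical limits are taken as $M\to\infty$ with $L_0,L',s$ fixed. Let $E_p,E_f$ be the noise in $Y_p,Y_f$, and let $\Phi=\mathrm{col}(U_p,U_f,Y_p)$.

The task is to predict a noise-free response $\mathbf y_0$ from $\mathbf v=\mathrm{col}(\mathbf u_{\rm ini},\mathbf u,\mathbf y_{\rm ini})$. Here $\mathbf y_{\rm ini}$ contains noise $\epsilon\sim\mathcal N(0,\sigma^2I)$ independent of $Z$. The predictors have the form
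$$\mathbf y=Y_fg,\qquad \Phi g=\mathbf v+\mathrm{col}(0,0,\delta).\tag{1}$$

Call $\Gamma$ *valid* if $\Gamma O_p=O_f$. The model-based choice in [2] is $\Gamma_{\rm MB}=O_fO_p^\dagger$. For any valid $\Gamma$, the noise-free future output minus $\Gamma$ times the noise-free past output is a linear function of the inputs alone. Hence, as in [2],
$$\mathbf y-\mathbf y_0-\Gamma\delta=Ng+\Gamma\epsilon,\qquad N=E_f-\Gamma E_p.\tag{2}$$

Let $\Sigma_N(g)$ be the covariance that $Ng$ has for deterministic $g$. The confidence region of [2] is
$$\mathcal Y=\{\tilde y:\|\mathbf y-\tilde y-\Gamma\delta\|^2_{\Sigma^{-1}}\le\mu_p\},\qquad \Sigma=\Sigma_N(g)+\sigma^2\Gamma\Gamma^\mathsf{T},\tag{3}$$
where we take $\mu_p$ to be the $p$-quantile of $\chi^2(n_f)$. The minimum-MSE predictor solves
$$\min_{g,\delta}\ \|\delta\|_Q^2+\operatorname{tr}\Sigma_N(g)\quad\text{subject to (1)},\tag{4}$$
with $Q=\Gamma^\mathsf{T}\Gamma$ in [2].

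Except in Section III-C, either $Q$ is any fixed positive definite matrix or $\delta=0$ is imposed. This includes the choice in [2] when $\Gamma$ has full column rank. Section III-C treats that choice at any rank.

### B. The Noise Weight

Let $\Gamma_{kj}$ be the block of $\Gamma$ that maps $y_{-j}$ to $y_k$, for $0\le k<L'$ and $1\le j\le L_0$. With $\zeta$ the unit delay, block row $k$ of $N$ is the noise filtered by
$$R_k(\zeta)=I-\sum_{j=1}^{L_0}\Gamma_{kj}\zeta^{k+j}=:\sum_{c=0}^{s-1}\zeta^cR_{k,c}(\zeta^s)$$
and sampled every $s$ steps. Stack the entries of all the polynomials $R_{k,c}$ into one vector polynomial $r_\Gamma$. Since the noise is white,
$$\operatorname{tr}\Sigma_N(g)=\sigma^2g^\mathsf{T}T_\Gamma g,$$
where $T_\Gamma$ is the $M\times M$ Toeplitz matrix with symbol $\psi_\Gamma=\|r_\Gamma\|^2$. For $\Gamma=0$, the vector $r_0$ is constant and $\|r_0\|^2=n_f$. The Cauchy–Schwarz inequality gives
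$$\|r_\Gamma(\zeta)-r_0\|\le\sqrt{L_0}\,\|\Gamma\|_F,\qquad|\zeta|\le1.\tag{5}$$

Call $\Gamma$ *regular* if $\psi_\Gamma>0$ on the unit circle. The solution of (4) is
$$g=T_\Gamma^{-1}\Phi^\mathsf{T}\big(\Phi T_\Gamma^{-1}\Phi^\mathsf{T}+\Lambda\big)^{-1}\mathbf v,\tag{6}$$
where $\Lambda=\mathrm{diag}(0,0,\sigma^2Q^{-1})$, or $\Lambda=0$ if $\delta=0$ is imposed. The *free response* of this predictor, denoted by $\hat{\mathcal G}_M(\Gamma)$, is the matrix multiplying $\mathbf y_{\rm ini}$ in $Y_fg$. These definitions do not require $\Gamma$ to be valid.

### C. The Long-Data Limit

Let $\gamma_\tau$ be the Fourier coefficients of $1/\psi_\Gamma$. For jointly stationary sequences indexed by the column number, define
$$\langle a,b\rangle=\sum_\tau\gamma_\tau\,\mathbb E(a_\tau b_0^\mathsf{T}).$$
This is their covariance after filtering with squared gain $1/\psi_\Gamma$. In particular,
$$\frac{\operatorname{cov}(a_0)}{\max\psi_\Gamma}\preceq\langle a,a\rangle\preceq\frac{\operatorname{cov}(a_0)}{\min\psi_\Gamma}.\tag{7}$$

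Write $z,\varphi,u,w^p,w^f$ for the column sequences of $Z,\Phi,\mathrm{col}(U_p,U_f),E_p,E_f$. Write $x$ for the sequence of initial states of the columns, and set
$$X=\langle x,x\rangle-\langle x,u\rangle\langle u,u\rangle^{-1}\langle u,x\rangle,\qquad S=O_pXO_p^\mathsf{T}+\langle w^p,w^p\rangle.$$

The joint spectral density of input and measured output is bounded and uniformly positive definite. The eigenvalues of $\operatorname{cov}(z_0)$ therefore lie in a compact subset of $(0,\infty)$ that does not depend on $L_0$. Also, $\operatorname{cov}(\mathrm{col}(x_0,u_0))$ dominates a fixed positive multiple of $\mathrm{diag}(W_c,I)$, where $W_c$ is the controllability Gramian. By (7), the matrices $\langle z,z\rangle$, $X$, and $S$ are positive definite. Their upper and lower bounds depend on $L_0$ and $\Gamma$ only through bounds on $\psi_\Gamma$.

The effect of the dependence between $g$ and the noise is described by the functional
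$$\mathcal E(\Gamma)=\int\log\psi_\Gamma .$$

**Lemma 1.** Uniformly on compact sets of regular matrices,
$$M^{-1}ZT_\Gamma^{-1}Z^\mathsf{T}=\langle z,z\rangle+O_p(M^{-1/2})\tag{8}$$
and $\hat{\mathcal G}_M(\Gamma)=\mathcal G(\Gamma)+O_p(M^{-1/2})$, where
$$\mathcal G(\Gamma)=\Gamma-\Big[(\Gamma O_p-O_f)XO_p^\mathsf{T}+\tfrac{\sigma^2}{2}\nabla\mathcal E(\Gamma)\Big]S^{-1}.\tag{9}$$
Moreover,
$$\langle w^f-\Gamma w^p,w^p\rangle=-\tfrac{\sigma^2}{2}\nabla\mathcal E(\Gamma).\tag{10}$$

*Proof.* Let $\tilde T$ be the Toeplitz matrix with symbol $1/\psi_\Gamma$. Since $T_\Gamma$ is banded, $T_\Gamma\tilde T-I$ vanishes outside its first and last $L$ rows. Thus $T_\Gamma^{-1}-\tilde T$ has bounded rank and bounded norm. The data covariances decay exponentially, so the left side of (8) has mean $\langle z,z\rangle+O(1/M)$.

For two rows $a^\mathsf{T},b^\mathsf{T}$ of $Z$ and a deterministic matrix $W$, the Gaussian fourth-moment formula gives $\operatorname{var}(a^\mathsf{T}Wb)=O(M\|W\|^2)$. On a closed ball of regular matrices, each $\Gamma$-derivative of $T_\Gamma^{-1}$ has norm bounded uniformly in $M$. Hence the centered left side of (8), and each of its derivatives, has mean square $O(1/M)$. Sobolev's inequality on finitely many such balls proves (8).

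By (6) and (8), the predictor matrix converges at the same rate to the regression of the future outputs on $\varphi$ with respect to $\langle\cdot,\cdot\rangle$. Eliminating the inputs from this regression gives
$$\mathcal G(\Gamma)=\big(O_fXO_p^\mathsf{T}+\langle w^f,w^p\rangle\big)S^{-1}.\tag{11}$$
With the weight $1/\psi_\Gamma$ held fixed, every $\Gamma'$ satisfies
$$\operatorname{tr}\langle w^f-\Gamma'w^p,w^f-\Gamma'w^p\rangle=\sigma^2\int\psi_{\Gamma'}/\psi_\Gamma.\tag{12}$$
Differentiating at $\Gamma'=\Gamma$ gives (10). Together with (11), this gives (9). ∎

## III. Confidence Region Analysis

By (9), a valid $\Gamma$ reproduces itself exactly when it is a critical point of $\mathcal E$. In this section, all critical points are found, and the error distribution is then derived.

### A. Critical Points

**Definition 1.** Let $\mathcal I$ be the set of multiples of $s$ in $[L',L_0]$. For a real polynomial $h(z)=\sum_{m\in\mathcal I}h_mz^{L_0-m}$, let $\Gamma[h]$ be the matrix of the map
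$$\mathbf y_{\rm ini}\mapsto\Big(\sum_{m\in\mathcal I}h_m\,y_{k-m}\Big)_{k=0}^{L'-1}.$$
Such a matrix is called a *recursion*. It is a *stable recursion* if $q(z)=z^{L_0}-h(z)$ is stable.

Three properties will be used.

- **(P1)** $\Gamma$ is a recursion if and only if $r_\Gamma=\alpha r_0$ for a scalar polynomial $\alpha$. Indeed, the latter means $R_k(\zeta)=\alpha(\zeta^s)I$ for all $k$, while $\deg R_0\le L_0$ and $\zeta^{L'}$ divides $R_{L'-1}-I$. Since $\alpha(\zeta^s)=\zeta^{L_0}q(1/\zeta)$, the recursion is stable exactly when $\alpha$ has no zero in the closed unit disc.
- **(P2)** Block $k$ of $O_f-\Gamma[h]O_p$ is $CA^kq(A)$. By observability, $\Gamma[h]$ is valid if and only if $q(A)=0$.
- **(P3)** A valid recursion has full row rank. Indeed, $h\ne0$ because $A$ is not nilpotent, so the polynomials $z^kh$ are linearly independent.

**Lemma 2.** A regular matrix $\Gamma$ satisfies $\nabla\mathcal E(\Gamma)=0$ if and only if it is a stable recursion.

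*Proof.* The function $\log\|r_\Gamma\|^2$ is subharmonic, so
$$\mathcal E(\Gamma)\ge\log\|r_\Gamma(0)\|^2\ge\log n_f.$$
By (P1), stable recursions attain this bound. They are therefore critical points.

Conversely, let $\Gamma$ be critical. First multiply by $t$ the blocks $\Gamma_{kj}$ for which $s$ does not divide $k+j$. The derivative of $\mathcal E$ at $t=1$ is
$$2\int\psi_\Gamma^{-1}\sum_k\sum_{c\ne0}\|R_{k,c}\|_F^2.$$
It vanishes, so these blocks are zero and $r_\Gamma(0)=r_0$.

Next multiply each remaining block by $t^{(k+j)/s}$. This replaces $r_\Gamma(\zeta)$ by $r_\Gamma(t\zeta)$. Write $r_\Gamma=\alpha v$, where $\alpha$ is the greatest common divisor of the entries and $\alpha(0)=1$. Then $v$ has no zeros, and regularity excludes zeros of $\alpha$ on the circle. Let $n_\alpha$ be the number of zeros of $\alpha$ in the disc. The classical formulas of Jensen and Green give
$$0=\frac{d}{dt}\Big|_{t=1}\int\log\|r_\Gamma(t\zeta)\|^2
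=2n_\alpha+\frac2\pi\iint_{|\zeta|<1}\frac{\|v\|^2\|v'\|^2-|v^*v'|^2}{\|v\|^4}\,d\mathrm{Area}.$$
Both terms are nonnegative. Thus $n_\alpha=0$, and $v'$ is parallel to $v$ throughout the disc. The entries of $v$ are consequently proportional. Being coprime, they are constant. Hence $r_\Gamma=\alpha r_0$, and (P1) applies. ∎

### B. The Error Distribution

**Theorem 1.** Let $\Gamma$ be valid and regular, and let $g$ solve (4) with $Q\succ0$ or with $\delta=0$. The following statements are equivalent.

1. The predictor is self-consistent: $\mathcal G(\Gamma)=\Gamma$.
2. For every fixed $\mathbf v\ne0$, $\Sigma_N(g)^{-1/2}Ng$ converges in distribution to $\mathcal N(0,I)$.
3. $\Gamma$ is a stable recursion.

If they hold, then $\Pr(\mathbf y_0\in\mathcal Y)\to p$ for every trajectory to be predicted. If they fail, then for all $\mathbf v$ outside a proper subspace, $Ng$ converges in probability to a nonzero vector, although $\Sigma_N(g)=O_p(1/M)$.

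*Proof.* Statements 1 and 3 are equivalent by (9) and Lemma 2. Since $\Gamma$ is valid, $N$ is a fixed matrix times $Z$. From (6), (8), and (10), we obtain $\delta=O_p(1/M)$, $\operatorname{tr}\Sigma_N(g)=O_p(1/M)$, and
$$Ng\ \to\ -\tfrac{\sigma^2}{2}\begin{bmatrix}0&\nabla\mathcal E(\Gamma)\end{bmatrix}\langle\varphi,\varphi\rangle^{-1}\mathbf v\tag{13}$$
in probability. With Lemma 2, this proves the last assertion and shows that 2 implies 3.

Now assume 3. Write $r_\Gamma=\alpha r_0$ and $d=\deg\alpha$. Let $W$ be the $M\times(M+d)$ convolution matrix of $\alpha$, so that $T_\Gamma=n_fWW^\mathsf{T}$. Let $\tilde\varphi$ be $\varphi$ passed through the stable causal filter $1/\alpha$. Let $\tilde\Phi$ and $\tilde E$ have columns $\tilde\varphi_i$ and $w_i^f$, for $-d\le i<M$. Then $\Phi=\tilde\Phi W^\mathsf{T}$ and $N=\tilde EW^\mathsf{T}$. By (6) and (8),
$$\eta:=W^\mathsf{T}g=M^{-1}P\tilde\Phi^\mathsf{T}b_M,\qquad P=W^\mathsf{T}(WW^\mathsf{T})^{-1}W,$$
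where $b_M\to b=n_f^{-1}\langle\varphi,\varphi\rangle^{-1}\mathbf v\ne0$ in probability.

The projector $I-P$ is deterministic and has rank $d$. Hence $\tilde E(I-P)$ and $\tilde\Phi(I-P)$ have norm $O_p(1)$, and
$$\sqrt M\,Ng=M^{-1/2}\sum_iw_i^f\tilde\varphi_i^\mathsf{T}b_M+o_p(1).$$
Write $k=ls+c$ with $0\le c<s$. Apart from boundedly many end terms, block $k$ of $\sum_iw_i^f\tilde\varphi_i^\mathsf{T}$ equals $\sum_iw_{is+c}\tilde\varphi_{i-l}^\mathsf{T}$. The vector $\tilde\varphi_{i-l}$ depends only on the input and on the noise before time $is$. The summands, taken jointly over $k$, are thus stationary, ergodic, square-integrable martingale differences. Such sequences satisfy the central limit theorem [10].

With $\xi_i=b^\mathsf{T}\tilde\varphi_i$, it follows that $\sqrt M\,Ng$ converges in distribution to $\mathcal N(0,\Omega)$, where
$$\Omega_{kk'}=\sigma^2\,\mathbf 1_{c=c'}\,\mathbb E(\xi_{-l}\xi_{-l'})\,I.$$
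This matrix is positive definite because $\xi$ has a nonzero spectral density.

On the other hand, $Ng=\tilde E\eta$. Extending $\eta$ by zeros, the nominal covariance has blocks
$$\Sigma_N(g)_{kk'}=\sigma^2\,\mathbf 1_{c=c'}\sum_i\eta_{i-l}\eta_{i-l'}\,I.$$
Since $\sum_{i=-d}^{M-1}(M\eta_i-\xi_i)^2=o_p(M)$, the ergodic theorem gives $M\Sigma_N(g)\to\Omega$. This proves 2.

Finally, conditioning on $\epsilon$ shows that the right side of (2) tends to $\Gamma\epsilon$ and that $\Sigma\to\sigma^2\Gamma\Gamma^\mathsf{T}$. The latter is nonsingular by (P3). The quadratic form in (3), evaluated at $\mathbf y_0$, therefore converges to $\chi^2(n_f)$. ∎

**Remark 1.** Statement 3 involves neither the noise level nor the input spectrum. For a Page matrix, $\mathcal I$ is empty, so no valid $\Gamma$ satisfies it. The cancellation in (10) requires overlapping columns.

### C. The Slack Weight $Q=\Gamma^\mathsf{T}\Gamma$

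With a singular $Q$, only part of the gradient enters (13). Necessity is proved in this case for Page matrices, and for any stride under the condition
$$L_0\|\Gamma\|_F^2<n_yL'.\tag{14}$$

**Proposition 1.** Let $\Gamma$ be valid and $Q=\Gamma^\mathsf{T}\Gamma$.

(a) If $\Gamma$ is a stable recursion, the normal limit in Theorem 1 holds whenever $\mathrm{col}(\mathbf u_{\rm ini},\mathbf u,\Gamma\mathbf y_{\rm ini})\ne0$, and $\Pr(\mathbf y_0\in\mathcal Y)\to p$.

(b) Suppose that $\Gamma$ is not a stable recursion, and that $s=L$ or (14) holds. Then for zero inputs, $Ng\to H\mathbf y_{\rm ini}$ in probability, where $H\ne0$ has its rows in the row space of $\Gamma$.

*Proof.* Factor $Q=Q_1^\mathsf{T}Q_1$, where $Q_1$ has full row rank and the same row space as $\Gamma$. Problem (4) is unchanged if $Y_p,\mathbf y_{\rm ini},\delta,Q$ are replaced by $Q_1Y_p,Q_1\mathbf y_{\rm ini},Q_1\delta,I$. After this replacement, the proof of Theorem 1 gives (a).

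Under the hypotheses of (b), $\Gamma$ is regular, and (13) becomes the stated limit with
$$H=-\tfrac{\sigma^2}{2}\nabla\mathcal E(\Gamma)\,Q_1^\mathsf{T}(Q_1SQ_1^\mathsf{T})^{-1}Q_1.$$
It suffices to show that $\operatorname{tr}(\nabla\mathcal E(\Gamma)\Gamma^\mathsf{T})>0$. For $s=L$, this follows from $\mathcal E(\Gamma)=\log(n_f+\|\Gamma\|_F^2)$ and $\Gamma\ne0$.

Otherwise, write $r_\Gamma=\alpha r_0+r_\perp$ with $r_0^\mathsf{T}r_\perp=0$. Then $\alpha(0)=1$, and (5) and (14) give $|\alpha-1|<1$ on the closed disc. Thus $\operatorname{Re}(1/\alpha)$ is positive and has mean one. Using $\psi_\Gamma=n_f|\alpha|^2+\|r_\perp\|^2$,
$$\operatorname{tr}(\nabla\mathcal E(\Gamma)\Gamma^\mathsf{T})=2-2\int\frac{n_f\operatorname{Re}\alpha}{\psi_\Gamma}=2\int\operatorname{Re}\Big(\frac1\alpha\Big)\frac{\|r_\perp\|^2}{\psi_\Gamma}.$$
This vanishes only if $r_\perp=0$, which by (P1) would make $\Gamma$ a stable recursion. ∎

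**Corollary 1.** Consider the model-based predictor and region of [2], with $\Gamma=\Gamma_{\rm MB}$ and $Q=\Gamma^\mathsf{T}\Gamma$.

(a) If $n_y=L'=s=1$, then $\Pr(\mathbf y_0\in\mathcal Y)\to p$.

(b) Suppose that $s=L$, or that $n_yL'>n_x$ and (14) holds. Then the infimum of $\limsup_M\Pr(\mathbf y_0\in\mathcal Y)$ over all free responses is zero.

*Proof.* (a) Every $\Gamma$ is a recursion in this case. Stability of the minimum-norm one is due to Kumaresan [11], and the argument is short. Suppose $q(z_0)=0$ with $|z_0|\ge1$. Then $\tilde q=q/(z-z_0)$ also annihilates $A$, so minimality makes its coefficient vector orthogonal to that of $q$. This gives $\|\tilde q\|^2=\|z\tilde q\|^2=\|q\|^2+|z_0|^2\|\tilde q\|^2$, a contradiction. Proposition 1(a) now applies.

(b) The matrix $\Gamma_{\rm MB}$ has rank at most $n_x$. By Remark 1 or (P3), it is not a recursion. Its rows, and hence those of $H$, lie in the row space of $O_p^\mathsf{T}$, so $HO_p\ne0$. For the free response from state $x$, the right side of (2) converges to $HO_px+(H+\Gamma)\epsilon$. The limit of $\Sigma$ does not depend on $x$. Scaling an $x$ with $HO_px\neq0$ proves the claim. ∎

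**Remark 2.** For a given system, $\|\Gamma_{\rm MB}\|_F=O(\|A^{L_0}\|)$ uniformly in $L'$. Hence $\Gamma_{\rm MB}$ satisfies (14) for all but finitely many pairs $(L_0,L')$.

## IV. The Required Past Horizon

By (P2), a valid stable recursion corresponds to a stable multiple of the minimal polynomial of $A$ with a gap after its leading coefficient. Multiplication by $z$ shows that existence is preserved when $L_0$ increases. Let $L_0^\star$ be the smallest $L_0$ for which one exists.

Let $\lambda_1,\dots,\lambda_\nu$ be the zeros of the minimal polynomial, with multiplicity. Define
$$F_K(z)=1+2\operatorname{Re}\sum_{j=1}^{K-1}\Big(1-\frac jK\Big)z^j,\qquad\kappa=\max_\theta\sum_{i=1}^\nu F_{L'}(\lambda_ie^{-\mathrm i\theta}).$$
The function $F_K$ is the harmonic extension of the Fejér kernel. It is nonnegative on the closed disc, and $F_K(1)=K$.

**Theorem 2.** (a) For fixed $L'$ and $s$, the largest value of $L_0^\star$ over minimal, stable, non-nilpotent systems of order $n_x$ is
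$$n_x\,s\,\lceil L'/s\rceil .$$
In particular, a Hankel matrix admits a valid stable recursion for every such system if and only if $L_0\ge n_xL'$.

(b) For a Hankel matrix and any such system,
$$\max\{\kappa,L'\}\le L_0^\star\le4\kappa+20L'.$$

The lower bounds use the Fejér kernel as in the theory of power sums [12]. The upper bound in (b) constructs an equal-weight quadrature by a fixed-point argument, in the spirit of [13], [14].

*Proof.* (a) Put $K=\lceil L'/s\rceil$. The polynomial $q(z)=\det(z^{sK}I-A^{sK})$ is stable, has the required form, and annihilates $A$. This gives the upper bound.

For the lower bound, take a minimal system with $n_x$ distinct real poles close to one. Any admissible $q$ has the form $z^{L_0-sm}\tilde q(z^s)$, where $m=\lfloor L_0/s\rfloor=\deg\tilde q$. By Newton's identities, the gap makes the first $K-1$ power sums of the zeros of $\tilde q$ vanish. Therefore
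$$m=\sum_{\tilde q(z)=0}F_K(z)\ge\sum_{i=1}^{n_x}F_K(\lambda_i^s).\tag{15}$$
The right side exceeds $n_xK-1$ when the poles are close enough to one. Hence $m\ge n_xK$.

(b) Now $K=L'$. Rotating the zeros by $e^{-\mathrm i\theta}$ in the argument for (15) gives $L_0^\star\ge\kappa$. Since $h\ne0$, the set $\mathcal I$ is nonempty, so $L_0^\star\ge L'$.

For the upper bound, put $\tau_j=\sum_i\lambda_i^j$ and $m=\lceil3\kappa+19K\rceil$. We construct $m$ points in the open disc, symmetric about the real axis, whose power sums are $-\tau_j$ for $1\le j<K$.

Let
$$V=2F_{2K}-F_K=1+2\operatorname{Re}\sum_{j=1}^{2K-1}v_jz^j,$$
so that $v_j=1$ for $j\le K$. On the circle, $F_{2K}=2\cos^2(K\theta/2)F_K$. Hence $-F_K\le V\le3F_K$ on the circle and, by harmonicity, on the disc. For $0<\rho\le1$, set
$$f_\rho(\theta)=-\frac2m\sum_{j=1}^{2K-1}v_j\tau_j\rho^{-j}\cos j\theta .$$
We have $-mf_1(\theta)=\sum_iV(\lambda_ie^{-\mathrm i\theta})-\nu$, and averaging over $\theta$ shows $\nu\le\kappa$. Thus $\|f_1\|_\infty\le3\kappa/m$. Since $6\pi<19$, we can fix $\rho<1$ with
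$$\beta:=\|f_\rho\|_\infty+6\pi K/m<1.$$

Let $\mathcal X$ be the compact convex set of zero-mean cosine polynomials $f$ of degree below $2K$ with $\|f\|_\infty\le\beta$. For $f\in\mathcal X$, let $\mathsf P_f$ have density $(1+f)/2\pi$ on $[-\pi,\pi]$. Let $\mathsf Q_f$ be uniform on its quantiles $\theta_l$ at levels $(l-\frac12)/m$, for $l=1,\dots,m$. These quantiles are symmetric about zero and continuous in $f$. Define
$$\Psi_f(\theta)=\int_{-\pi}^{\pi}V(e^{\mathrm i(\theta-t)})\,d(\mathsf Q_f-\mathsf P_f)(t).$$
This is a zero-mean cosine polynomial of degree below $2K$. The two distribution functions differ by at most $1/(2m)$. Integration by parts and Bernstein's inequality in $L^1$ give
$$\|\Psi_f\|_\infty\le\frac{2K}{2m}\int_{-\pi}^{\pi}|V(e^{\mathrm it})|\,dt\le\frac{6\pi K}{m}.$$

Thus $f\mapsto f_\rho-\Psi_f$ maps $\mathcal X$ continuously into itself, and Brouwer's theorem gives a fixed point. Comparing Fourier coefficients at this point yields
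$$\frac1m\sum_le^{\mathrm ij\theta_l}=-\frac{\tau_j\rho^{-j}}{m},\qquad1\le j\le K.$$
The points $\rho e^{\mathrm i\theta_l}$ have the required power sums. Hence
$$q(z)=\prod_i(z-\lambda_i)\prod_l(z-\rho e^{\mathrm i\theta_l})$$
is real and stable, annihilates $A$, and has the required gap. Its degree is $\nu+m\le4\kappa+20K$. ∎

**Remark 3.** A pole $\lambda$ contributes at most $\min\{L',(1+|\lambda|)/(1-|\lambda|)\}$ to $\kappa$. A long past is therefore needed when lightly damped poles cluster in frequency. Theorem 2 limits the self-consistency of criterion (4). It does not rule out consistent prediction by other means at shorter horizons.

## V. Self-Consistent Algorithm

In [2], $\Gamma$ is estimated once, as the free response of a preliminary predictor. Theorem 1 suggests repeating this step until the predictor reproduces the matrix used in its weight. With $Q=\Gamma^\mathsf{T}\Gamma$, every new free response would vanish on the kernel of the previous one. The slack is therefore set to zero, or weighted by a fixed $Q\succ0$.

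**Algorithm 1: The self-consistent minimum-MSE predictor**

1. **Given:** Hankel signal matrix $Z$, noise variance $\sigma^2$, level $p$, number of passes $J$.
2. Set $\hat\Gamma_0=0$ and compute $\hat\Gamma_{j+1}=\hat{\mathcal G}_M(\hat\Gamma_j)$ for $0\le j<J$.
3. **Input:** $\mathbf u_{\rm ini},\mathbf u,\mathbf y_{\rm ini}$.
4. **Output:** $\mathbf y=Y_fg$ from (6) and $\mathcal Y$ from (3), both with $\Gamma=\hat\Gamma_J$.

With $\delta=0$, the first pass is the subspace predictor. Neither the system order nor the structure of Definition 1 is supplied to the algorithm.

**Theorem 3.** Let $s=1$.

(a) Each valid stable recursion has a neighborhood from which the iterates of $\mathcal G$ converge geometrically to a valid stable recursion.

(b) There is a constant $c>0$, depending only on the system, the input spectrum, $\sigma$, and $L'$, with the following property. If
$$L_0\ge L'+n_x-1\quad\text{and}\quad L_0\|A^{L_0}\|\le c,\tag{16}$$
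then the iterates of $\mathcal G$ from zero converge geometrically to a valid stable recursion $\Gamma_\infty$.

(c) Assume (16), and let $J\to\infty$ with $J=o(\sqrt M)$. Then Algorithm 1 satisfies $\hat\Gamma_J\to\Gamma_\infty$ in probability and, for every trajectory to be predicted,
$$\mathbf y-\mathbf y_0=\Gamma_\infty\epsilon+o_p(1),\qquad\Pr(\mathbf y_0\in\mathcal Y)\to p.$$

*Proof.* Let $\mathcal R$ be the linear space of recursions, $\mathcal M$ the affine subspace of valid ones, and $\mathcal M_0=\{\Gamma[h]:h(A)=0\}$ its direction space. Fix a valid stable recursion $\Gamma_\star$, with $r_{\Gamma_\star}=\alpha r_0$. Evaluate $X,S,\psi$ at $\Gamma_\star$, and use the inner product $(\Delta,\Delta')_\star=\operatorname{tr}(\Delta S\Delta'^\mathsf{T})$.

*Step 1: linearization.* For a perturbation $\Delta$, write
$$\ell=r_0-r_\Delta=a\,r_0+\ell_\perp,\qquad r_0^\mathsf{T}\ell_\perp=0.$$
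These polynomials are linear in $\Delta$, and $a(0)=0$. For small $\Delta$, Jensen's formula gives $\int\log|\alpha-a|^2=0$. Hence
$$\mathcal E(\Gamma_\star+\Delta)=\log n_f+\int\log\Big(1+\frac{\|\ell_\perp\|^2}{n_f|\alpha-a|^2}\Big)=\log n_f+\int\frac{\|\ell_\perp\|^2}{\psi}+O(\|\Delta\|^3).$$
Let $\mathcal J$ be the derivative of $\mathcal G$ at $\Gamma_\star$. By (9), it is self-adjoint for $(\cdot,\cdot)_\star$, and
$$(\Delta-\mathcal J\Delta,\Delta)_\star=\|\Delta O_pX^{1/2}\|_F^2+\sigma^2\int\|\ell_\perp\|^2/\psi.\tag{17}$$
By (12), $\|\Delta\|_\star^2$ is the same expression with $\ell$ in place of $\ell_\perp$. Thus $0\preceq\mathcal J\preceq I$, and $\mathcal J$ is the identity on $\mathcal M_0$.

*Step 2: spectral gap.* The coefficient of $\zeta^m$ in $\ell$ consists of the blocks $\Delta_{k,m-k}$. For $m\in\mathcal I$, its component along $r_0$ is exactly the component retained by the Frobenius projection onto $\mathcal R$. For $m\notin\mathcal I$, at least one of the $L'$ blocks is absent, so at most a fraction $1-1/L'$ of its squared norm lies along $r_0$. Parseval's identity gives
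$$\int\|\ell_\perp\|^2\ge\operatorname{dist}_F(\Delta,\mathcal R)^2/L'.$$

Let $\Gamma[h]$ be the projection of $\Delta$ onto $\mathcal R$, and let $\bar h$ be the remainder of $h$ modulo the minimal polynomial. Then $\Gamma[h-\bar h]\in\mathcal M_0$. By observability, $\bar h\mapsto C\bar h(A)$ is injective on polynomials of degree below $\nu$. Moreover, $C\bar h(A)$ is the first block of $\Gamma[h]O_p$, and $\|O_p\|$ is bounded in $L_0$. It follows that
$$\operatorname{dist}_F(\Delta,\mathcal M_0)\le C_1\big(\operatorname{dist}_F(\Delta,\mathcal R)+\|\Delta O_p\|_F\big),$$
with $C_1$ independent of $L_0$.

By (17), $\mathcal J$ has norm at most $1-2\eta$ on the orthogonal complement of $\mathcal M_0$, for some $\eta\in(0,\frac12]$. By Section II-C, $\eta$ depends on $L_0$ and $\Gamma_\star$ only through upper and lower bounds on $\psi$.

*Step 3: contraction.* Choose a closed $\star$-ball of radius $\beta$ around $\Gamma_\star$ in which all matrices are regular, all recursions are stable, and the derivative of $\mathcal G$ is within $\eta$ of $\mathcal J$. For $\Gamma$ in this ball, let $\bar\Gamma$ be its projection onto $\mathcal M$, and put $d(\Gamma)=\|\Gamma-\bar\Gamma\|_\star$. Then $\bar\Gamma$ lies in the ball and is fixed by $\mathcal G$. Integrating the derivative along the segment gives
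$$\|\mathcal G(\Gamma)-\bar\Gamma\|_\star\le(1-\eta)\,d(\Gamma).$$

Suppose that $\|\Gamma_{j+1}-\mathcal G(\Gamma_j)\|_\star\le\varepsilon$ whenever $\Gamma_j$ is in the ball. While the sequence remains there,
$$d(\Gamma_{j+1})\le(1-\eta)d(\Gamma_j)+\varepsilon,\qquad\|\Gamma_{j+1}-\Gamma_j\|_\star\le2d(\Gamma_j)+\varepsilon.$$
Summation gives, for $j\le j'$,
$$\|\Gamma_{j'}-\Gamma_j\|_\star\le\frac2\eta(1-\eta)^jd(\Gamma_0)+\frac{3j'\varepsilon}{\eta}.\tag{18}$$
If $\|\Gamma_0-\Gamma_\star\|_\star\le\eta\beta/4$, induction shows that the sequence stays in the ball as long as $j'\varepsilon\le\eta\beta/12$. Taking $\varepsilon=0$ proves (a).

*Step 4: starting from zero.* Take $\Gamma_\star=\Gamma[h]$, where $h$ is the remainder of $z^{L_0}$ modulo the minimal polynomial. The first condition in (16) makes this a valid recursion. Also $\|\Gamma_\star\|_F\le C_2\|A^{L_0}\|$, with $C_2$ independent of $L_0$.

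On the set $\sqrt{L_0}\|\Gamma\|_F\le\frac12$, inequality (5) shows that $\frac14\le\psi_\Gamma\le3n_f$ and that every recursion is stable. For small $c$, this set contains $\Gamma_\star$ well inside it. Hence $\eta$, and the constants comparing $\|\cdot\|_\star$ with $\|\cdot\|_F$, can be chosen independently of $L_0$.

On the same set, (5) bounds the first and second derivatives of $\Gamma\mapsto1/\psi_\Gamma$ in supremum norm by $O(L_0^{1/2})$ and $O(L_0)$. The matrix $\langle z,z\rangle$ is a uniformly bounded linear function of $1/\psi_\Gamma$, and it is uniformly positive definite. Since $\mathcal G$ is a block of the associated regression matrix, its second derivative is $O(L_0)$.

Step 3 therefore applies with $\beta=c_1/L_0$, where $c_1>0$ is independent of $L_0$. For small enough $c$, condition (16) gives $\|\Gamma_\star\|_\star\le\eta\beta/4$. This proves (b).

*Step 5: finite data.* By Lemma 1, the sequence $\hat\Gamma_j$ satisfies (18) with $\varepsilon=O_p(M^{-1/2})$, and $J\varepsilon\to0$ in probability. For fixed $j$, $\hat\Gamma_j$ converges in probability to the $j$th iterate of $\mathcal G$. Take $j'=J$ in (18), let $M\to\infty$, and then let $j\to\infty$. This gives $\hat\Gamma_J\to\Gamma_\infty$.

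By the uniformity in Lemma 1, $\mathbf y$, $\delta$, and $\Sigma$ differ by $o_p(1)$ from their values under $\Gamma_\infty$. The last paragraph of the proof of Theorem 1 now gives (c). ∎

**Remark 4.** Condition (16) holds for all sufficiently large $L_0$. Convergence from zero for every $L_0\ge L_0^\star$ is not proved here. Nor is the region claimed to have minimal size: the limiting error has second moment $\sigma^2\|\Gamma_\infty\|_F^2$, which is at least $\sigma^2\|\Gamma_{\rm MB}\|_F^2$.

## VI. Examples

The values in this section come from closed-form limits, not from simulation.

First take $x_{t+1}=ax_t+\sqrt{1-a^2}\,u_t$ and $y_t=x_t+w_t$, with $0<a<1$, a unit white input, and $L'=2$. For $L_0=1$, the only valid matrix is $\Gamma=\mathrm{col}(a,a^2)$. With Page data, the first entry of $\mathcal G(\Gamma)$ is $a/(1+\sigma^2)$.

With Hankel data, $\psi_\Gamma$ is proportional to $|(1-a\zeta)(1+b\zeta)|^2$, where $b\in(0,1)$ solves $b+1/b=a+2/a$. By (11), the first entry is $(aX+\sigma^2\gamma_1)/(X+\sigma^2\gamma_0)$. The covariances of this second-order autoregression give
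$$\frac{\gamma_1}{\gamma_0}=\frac{a-b}{1-ab},\qquad\frac{\gamma_0}{X}=\frac{(1-a^2)(1-a^2b^2)}{1-b^2}.$$

For $L_0=2=n_xL'$, the matrix $\Gamma=a^2I$ is a valid stable recursion. In all three cases $\Gamma^\mathsf{T}\Gamma\succ0$, so the slack weight of [2] can be used unchanged. Table I shows that, in this example, overlap removes most of the bias and reaching the threshold removes the rest.

**Table I.** Limiting prediction of $y_0$ on the noise-free free response with $y_{-1}=1$, for $a=0.9$ and data noise $\sigma^2=1$. The true value is $0.9$.

| Signal matrix | $L_0$ | $\Gamma$ | Limit |
|---|---|---|---|
| Page | 1 | $\mathrm{col}(a,a^2)$ | 0.450 |
| Hankel | 1 | $\mathrm{col}(a,a^2)$ | 0.883 |
| Hankel | 2 | $a^2I$ | 0.900 |

Next take the fourth-order example of [2], with $L'=2$ and denominator
$$z^4-2.2z^3+2.42z^2-1.87z+0.7225.$$
For Hankel data, the zeros of $q$ must sum to zero, whereas the poles sum to $2.2$. Two additional stable zeros cannot cancel this sum, but the factor $(z+11/15)^3$ does. Hence $L_0^\star=7$. In contrast, the Monte Carlo horizons of [2], $L_0=8$ and $L'=12$, admit no valid stable recursion for any stride.

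## VII. Conclusions

For stable systems with white Gaussian output noise and stationary Gaussian inputs, the choice among valid free-response matrices decides whether the minimum-MSE predictor asymptotically follows its design distribution. With nondegenerate weights, it does so exactly for stable scalar recursions. For Hankel data, these require a past horizon of $n_xL'$ in the worst case. When the past horizon is long enough, repeated reweighting finds one from data and yields an asymptotically exact confidence region.

Two questions remain open: the full classification for a singular slack weight when (14) fails, and convergence of Algorithm 1 from zero for all $L_0\ge L_0^\star$.

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[2] M. Yin, A. Iannelli, and R. S. Smith, "Data-driven prediction with stochastic data: Confidence regions and minimum mean-squared error estimates," *European Control Conference*, 2022, arXiv:2111.04789.

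[3] M. Yin, A. Iannelli, and R. S. Smith, "Stochastic data-driven predictive control: Regularization, estimation, and constraint tightening," arXiv:2312.02758.

[4] M. Yin, A. Iannelli, S. A. Nazari, and M. A. Müller, "A unified Bayesian framework for data-driven smoothing, prediction, and control," arXiv:2512.01475.

[5] M. Mazare and H. Ramezani, "Projection-regularized indirect data-driven predictive control," arXiv:2607.28123.

[6] J.-W. van Wingerden, S. P. Mulders, R. Dinkla, T. Oomen, and M. Verhaegen, "Data-enabled predictive control with instrumental variables: The direct equivalence with subspace predictive control," *IEEE Conference on Decision and Control*, 2022.

[7] A. Sasfi, A. Padoan, I. Markovsky, and F. Dörfler, "Gaussian behaviors and stochastic data-driven control," arXiv:2607.15949.

[8] K. Steiglitz and L. E. McBride, "A technique for the identification of linear systems," *IEEE Transactions on Automatic Control*, vol. 10, 1965.

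[9] P. Stoica and T. Söderström, "The Steiglitz–McBride identification algorithm revisited: Convergence analysis and accuracy aspects," *IEEE Transactions on Automatic Control*, vol. 26, 1981.

[10] P. Billingsley, "The Lindeberg–Lévy theorem for martingales," *Proceedings of the American Mathematical Society*, vol. 12, 1961.

[11] R. Kumaresan, "On the zeros of the linear prediction-error filter for deterministic signals," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, vol. 31, 1983.

[12] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society, 1994, ch. 5.

[13] D. M. Kane, "Small designs for path-connected spaces and path-connected homogeneous spaces," *Transactions of the American Mathematical Society*, vol. 367, 2015.

[14] S. Gilboa and R. Peled, "Chebyshev-type quadratures for doubling weights," *Constructive Approximation*, vol. 45, 2017.
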